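\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\De}{\mathbb{D}_e}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Sharp exponents for policy gradient noise and sample complexity in randomly perturbed linear systems}
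\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the difficulty of learning the linear quadratic regulator from the unstable eigenvalues of the plant. We assume identity weights and noise covariances, eigenvalues that are polynomially well conditioned and separated from each other and from the unit circle, and $m$ actuators that carry a small Gaussian perturbation. A random perturbation of inverse polynomial size gives these properties to any system of polynomial norm, with high probability. Let $h$ be Bode's integral and $\Lambda$ an explicit Poisson-weighted version of it. With high probability and up to polynomial factors, the optimal cost and the input energy needed to learn a good controller both equal $e^{2\Lambda/m}$. If this threshold exceeds a fixed polynomial, then beyond it the local minimax error of policy gradient estimation is at least $e^{(h+3\Lambda)/m}$ over the square root of the energy. This is attained for polynomial trajectory length and input power. Unstable Gaussian random systems of dimension $n$ can thus be learned with polynomial energy exactly when $m=\Omega(n/\log n)$. With $p$ perturbed sensors, the optimal cost and the energy needed to come within a polynomial factor of it become $e^{2\Lambda(1/m+1/p)}$.
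\end{abstract}

\section{Introduction}

Classical control theory tells us, before any controller is designed, that some plants cannot be controlled well. Ziemann, Tsiamis, Sandberg and Matni \cite{ZTSM} asked what such limits mean for policy gradient methods. They bounded the error of every gradient estimator from below in terms of closed-loop gramians, and built a chain of states on which this error is exponential in the dimension.

Three questions remain. First, is the curse of dimensionality confined to specially built examples, or should we expect it of a typical plant? Second, which limit of control is responsible, and with what exponent? Third, does the noise prevent learning? The last question is not settled by a bound on the noise, since large curvature may offset large noise.

We answer all three for randomly perturbed systems. The responsible limit is the Bode--Poisson sensitivity integral. For a multivariable plant this integral constrains only a determinant. We prove that perturbed actuators share it equally, which turns it into a two-sided formula for the cost, the gradient noise and the sample complexity.

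\paragraph{Problem Formulation}
Consider the system $S=(A,B)$ and the cost
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\qquad
J(K;S)=\lim_{T\to\infty}\frac1T\sum_{t<T}\E\big[|x_t|^2+|u_t|^2\big].
\end{equation}
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $m\le n$, and the $w_t$ are independent standard Gaussian vectors. The cost is infinite if the controller $K$ is not internally stabilizing. Its minimum $J_\star(S)$ is attained by a static gain $K_\star(S)$.

We use the data model of \cite{ZTSM}. The learner runs $N$ experiments of length $T$ and chooses the inputs adaptively, possibly at random. Whichever system generates the data, the expected total input energy must satisfy
\begin{equation}\label{eq:budget}
\sum_{k=1}^N\sum_{t<T}\E|u_{t,k}|^2\le\beta NT .
\end{equation}
The state is not constrained.

One parameter $\kappa\ge\max(n,2)$ bounds everything that we regard as polynomial. We make two standing assumptions.
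\begin{itemize}
\item[\textbf{A1.}] $A$ is \emph{$\kappa$-regular}: $\|A\|\le\kappa$, the eigenvalues $\lambda_1,\dots,\lambda_n$ are at distance at least $1/\kappa$ from each other and from the unit circle, and the spectral projectors have norm at most $\kappa$.
\item[\textbf{A2.}] $B=B_0+\sigma G$, where $B_0$ is deterministic, $\|B_0\|\le\kappa$, $1/\kappa\le\sigma\le\kappa$, and $G$ has independent standard Gaussian entries.
\end{itemize}
After a Gaussian perturbation of inverse polynomial size, every matrix of polynomial norm satisfies A1 with $\kappa=\mathrm{poly}(n)$, with probability $1-O(1/n)$ (Lemma~\ref{lem:regular}).

Throughout, $c$ is a universal constant that may change between occurrences. In hypotheses it is taken sufficiently large. \emph{We write $a\lesssim b$ for $a\le\kappa^c b$}, and $a\asymp b$ if also $b\lesssim a$. Our bounds are therefore exact up to polynomial factors.

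Let $\cU=\{j:|\lambda_j|>1\}$. The results are expressed through
\begin{equation}\label{eq:exponents}
h=\sum_{j\in\cU}\log|\lambda_j|,\qquad
\Lambda=\max_{i\in\cU}\sum_{j\in\cU\setminus\{i\}}\log\left|\frac{\lambda_i\bar\lambda_j-1}{\lambda_i-\lambda_j}\right|,\qquad
\eta=e^{h/m},\quad M=e^{\Lambda/m},
\end{equation}
with $\Lambda=0$ if $\cU$ is empty. The number $h$ is the value of Bode's integral, and $e^{-\Lambda}$ is Carleson's separation constant \cite{Carleson} of the unstable eigenvalues.

\subsection{Related Work}

Fazel et al.\ \cite{Fazel} proved that policy gradient methods converge for the linear quadratic regulator (LQR). The noise of particular estimators is studied in \cite{TuRecht,Preiss}. Certainty equivalence has excess cost quadratic in the model error \cite{Mania,SF}, with constants that are polynomial in the Riccati solution.

Closest to this paper are \cite{ZTSM} and its successors. Lee et al.\ give local minimax lower bounds on the excess cost for LQR \cite{Lee23} and for partially observed systems \cite{Lee26}. These bounds involve Riccati solutions, gramians or Fisher information, and are shown to be large on particular fragile examples. The exponential lower bounds for identification and stabilization in \cite{TP,Tsiamis,Zeng} also concern constructed families. To our knowledge, no earlier result gives matching exponents for typical systems.

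Poisson sensitivity integrals are due to Freudenberg and Looze \cite{FL}, and their multivariable forms depend on the directions of poles and zeros \cite{Chen95}. The link between vector-valued interpolation and controllability is developed in \cite{JPP}. Exponential lower bounds on control effort in terms of eigenvalues and the number of inputs appear in \cite{PZB,Olshevsky,RanMilo}. In the other direction, Chen et al.\ \cite{Krylov} bound the inverse of a random block Krylov matrix with block size $m$ by $\exp\tilde O(n/m)$ in the symmetric case. These results do not identify the exponent.

We borrow four tools: Potapov's matrix Blaschke products \cite{Potapov}, the leave-one-out argument of smoothed analysis \cite{SST}, the rank-one averaging of Aizenman and Molchanov \cite{AM}, and the use of Le Cam's method for gradients from \cite{ZTSM}.

\subsection{Contribution}

Under A1 and A2 we obtain the following values, with high probability and up to factors $\kappa^c$.
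\begin{center}
\begin{tabular}{lll}
\toprule
optimal cost & $e^{2\Lambda/m}$ & Theorem~\ref{thm:equi}\\
local minimax error of the policy gradient & $e^{(h+3\Lambda)/m}/\sqrt{\beta NT}$ & Theorem~\ref{thm:main}\\
local minimax excess cost & $e^{4\Lambda/m}/(\beta NT)$ & Theorem~\ref{thm:main}\\
energy $\beta NT$ at which learning becomes possible & $e^{2\Lambda/m}$ & Theorem~\ref{thm:threshold}\\
\bottomrule
\end{tabular}
\end{center}
The two middle rows concern energies beyond the threshold in the last row. Their lower bounds need $M\ge\kappa^c$, and their upper bounds need $T\ge2$ and polynomial $T$, $\beta$ and $1/\beta$.

Corollary~\ref{cor:ginibre} evaluates the exponents for Gaussian random matrices. Corollary~\ref{cor:cond} shows that $e^{2\Lambda/m}$ is also the condition number of exact policy gradient at the optimum, while that of natural policy gradient is polynomial. Theorem~\ref{thm:po} treats output feedback with perturbed sensors. There we determine the cost and the learning threshold, and bound the gradient noise from below.

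\subsection{Preliminaries}

Write $A=\sum_j\lambda_jv_j\ell_j^*$ with $|v_j|=1$ and $\ell_j^*v_i=\delta_{ij}$, and put $b_j^*=\ell_j^*B$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. They are equivalent in the sense of $\asymp$. Averaging over the unit circle is denoted by $\oint$, and we set $\langle f,g\rangle=\oint\tr f^*g$, $\|f\|_2^2=\langle f,f\rangle$ and $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$. A rational function is \emph{stable} if it has no pole in $\De=\{|z|\ge1\}\cup\{\infty\}$. It is then bounded on $\De$ by $\|f\|_\infty$.

For $j\in\cU$ let $\varphi_j(z)=(z-\lambda_j)/(\bar\lambda_jz-1)$, and define
\[
U(z)=-\sum_{j\in\cU}\log|\varphi_j(z)|,\qquad U_i=-\sum_{j\in\cU\setminus\{i\}}\log|\varphi_j(\lambda_i)| .
\]
Thus $h=U(\infty)$ and $\Lambda=\max_iU_i$. We fix an index attaining this maximum and call its triple $(\lambda,v,\ell)$ the \emph{critical mode}. Let $\cD$ be the set of points of $\De$ at distance at least $\kappa^{-3}$ from all eigenvalues of $A$. It contains $\infty$, the unit circle and the circles $\cC_i=\{|z-\lambda_i|=\kappa^{-3}\}$, $i\in\cU$. By A1, $\|(z-A)^{-1}\|\lesssim1$ on $\cD$. The next two lemmas are proved in the appendix.

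\begin{lemma}\label{lem:poles}
(a) If the poles in $\De$ of a rational matrix function $f$ are simple and lie among the $\lambda_j$, then $\|f(z)\|\lesssim\|f\|_\infty+\max_{j\in\cU}\|\Res_{\lambda_j}f\|$ on $\cD$.
(b) On $\cC_i$ we have $e^{U(z)}\asymp e^{U_i}$.
(c) $h-c\log\kappa\le\Lambda\le c\,|\cU|\log\kappa$. In particular $\eta\lesssim M$ and $\log M\lesssim1$.
\end{lemma}

\paragraph{Policy Gradients}
Let $K$ stabilize $S$. The closed-loop maps to $(x,u)$, from $w$ and from a disturbance added to the input, are
\[
\Psi_{K,S}=\begin{bmatrix}\Psi^x_{K,S}\\ \Psi^u_{K,S}\end{bmatrix}=\begin{bmatrix}I\\K\end{bmatrix}(z-A-BK)^{-1},\qquad
\Xi_{K,S}=\begin{bmatrix}0\\I\end{bmatrix}+\Psi_{K,S}B .
\]
Let $\Psi_{\star,S}$ be the map of the optimal gain. We identify $S$ with the matrix $[A\ B]$.

\begin{lemma}\label{lem:maps}
(a) $J(K;S)=\|\Psi_{K,S}\|_2^2$ and $\tr X^\top\nabla_KJ(K;S)=2\langle\Psi_{K,S},\Xi_{K,S}X\Psi^x_{K,S}\rangle$.

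(b) $\Psi_{\star,S}$ is orthogonal to $\Xi_{K,S}X\Psi^x_{K,S}$. It is also orthogonal to $\Psi_{K,S}-\Psi_{\star,S}$, even for a dynamic stabilizing controller $K$. Hence $J(K;S)-J_\star(S)=\|\Psi_{K,S}-\Psi_{\star,S}\|_2^2$.

(c) If $\|\delta\|\,\|\Psi_{K,S}\|_\infty<1$, then $K$ stabilizes $S'=S+\delta$. Whenever $K$ stabilizes both systems, $(I-\Psi_{K,S}\delta)\,[\Psi_{K,S'}\ \ \Xi_{K,S'}]=[\Psi_{K,S}\ \ \Xi_{K,S}]$. This holds for complex $\delta$ as well.
\end{lemma}

For the nominal system $S$, let $P\succeq I$ be the stabilizing Riccati solution. Put
\[
H=I+B^\top PB,\quad K_\star=-H^{-1}B^\top PA,\quad F=A+BK_\star,\quad D(z)=\big(I+K_\star(z-F)^{-1}B\big)H^{-1/2},
\]
and abbreviate $\Psi=\Psi_{K_\star,S}$, $\Xi=\Xi_{K_\star,S}$ and $\cP(z)=(z-A)^{-1}B$. Then $J_\star=\tr P$, and $D$ is the normalized sensitivity function of the optimal loop. The Riccati equation, the resolvent identity and the return difference equality \cite{AndersonMoore} read
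\begin{gather}
P=I+F^\top PA,\qquad K_\star^\top HK_\star=I+A^\top PA-P,\label{eq:ric}\\
D^{-1}=H^{1/2}(I-K_\star\cP),\qquad \Psi^u=DH^{1/2}K_\star(z-A)^{-1},\qquad\Psi^x=(z-A)^{-1}(I+B\Psi^u),\label{eq:res}\\
D(1/z)^{-\top}D(z)^{-1}=I+\cP(1/z)^\top\cP(z).\label{eq:rde}
\end{gather}
On the unit circle, \eqref{eq:rde} gives $\|D\|\le1$ and $\Xi^*\Xi=H$.

\section{Sharp Bounds for Policy Gradient Estimation}

The Poisson--Jensen formula fixes $|\det D(z)|$ at $e^{-U(z)}$, up to a boundary term. It does not say how this product is divided among the $m$ singular values. If one actuator drives all unstable modes, a single singular value carries all of it. Our first theorem says that a small perturbation of $B$ makes the division even.

\begin{theorem}[Equipartition]\label{thm:equi}
Assume A1 and A2. There is an event $\cE$ of probability at least $1-1/\kappa$ on which $S$ is stabilizable, $\|B\|\lesssim1$, and the following hold.
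\begin{itemize}
\item[(a)] For every $z\in\cD$, every singular value of $D(z)$ is $\asymp e^{-U(z)/m}$.
\item[(b)] $J_\star\asymp M^2$, $\|\Psi\|_\infty\asymp M$, $\|H^{1/2}K_\star\|\lesssim M$, and every eigenvalue of $H$ is $\asymp\eta^2$.
\item[(c)] If $\cU\ne\emptyset$, the critical mode satisfies $|H^{1/2}K_\star v|\gtrsim M$, $v^*Pv\gtrsim M^2$ and $\|\Psi(\lambda)\|\lesssim1$.
\end{itemize}
\end{theorem}

We compare $D$ with a Blaschke--Potapov product. Almost surely every $b_j$ is nonzero, so $S$ is stabilizable. For an ordered list $\mathcal I$ of distinct elements of $\cU$, define recursively $\Theta_\emptyset=I$ and
\[
\Theta_{(\mathcal I,j)}=\Theta_{\mathcal I}R_j,\qquad R_j(z)=I-(1-\varphi_j(z))\,q_jq_j^*,\qquad q_j=\frac{\Theta_{\mathcal I}(\lambda_j)^*b_j}{|\Theta_{\mathcal I}(\lambda_j)^*b_j|}.
\]
Then $\Theta_{\mathcal I}$ is stable and unitary on the unit circle. Its determinant is $\prod_{j\in\mathcal I}\varphi_j$, so each $q_j$ is well defined. The following classical facts are also proved in the appendix.

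\begin{lemma}\label{lem:potapov}
For stable $f$, the function $\Theta_{\mathcal I}^{-1}f$ is stable if and only if $b_j^*f(\lambda_j)=0$ for all $j\in\mathcal I$. The singular values of $\Theta_{\mathcal I}(z)$, $z\in\De$, do not depend on the order of $\mathcal I$.
\end{lemma}

The main idea is that the condition number of $\Theta=\Theta_\cU$ is the norm of the \emph{rational} function $\Theta\otimes\Theta^{-1}$. It is therefore controlled by finitely many residues, and each residue is controlled by one Gaussian variable.

\pf{Theorem~\ref{thm:equi}}
\emph{Step 1: residues.} Fix $i\in\cU$, and let $\mathcal I$ list the $j\in\cU$ with $\lambda_j\notin\{\lambda_i,\bar\lambda_i\}$. Order $\cU$ by putting $\mathcal I$ first, then $i$, and then the index $i'$ of $\bar\lambda_i$ if $\lambda_i$ is not real. Put $X=\Theta_{\mathcal I}(\lambda_i)$. We have
\[
\|\Theta(\lambda_i)\|\le\|X\|,\qquad R_i^{-1}=I+(1/\varphi_i-1)q_iq_i^*,\qquad q_i^*X^{-1}=b_i^*/|X^*b_i| .
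\]
If $i'$ is present, then $\|R_{i'}(\lambda_i)^{-1}\|=1/|\varphi_{i'}(\lambda_i)|\lesssim1$ by A1. The residue of $1/\varphi_i$ is $|\lambda_i|^2-1$. Hence
\begin{equation}\label{eq:residue}
\lim_{z\to\lambda_i}|z-\lambda_i|\,\|\Theta(z)\|\,\|\Theta(z)^{-1}\|\lesssim\frac{\|X\|\,|b_i|}{|X^*b_i|}\le\frac{|b_i|}{|b_i^*q|},
\end{equation}
where $q$ is a leading left singular vector of $X$. By Lemma~\ref{lem:potapov}, the left side is the same for every order of $\cU$.

\emph{Step 2: leaving one mode out.} Let $\Pi$ be the orthogonal projector onto the span of $\re v_i$ and $\im v_i$. For $j\in\mathcal I$ we have $\ell_j^*\Pi=0$. So $X$ and $q$ are functions of $(I-\Pi)G$, which is independent of $\Pi G$. Given $(I-\Pi)G$, the variable $b_i^*q$ is a constant plus $\sigma\ell_i^*\Pi Gq$. Since $\ell_i^*\Pi v_i=1$, the second term has variance $\sigma^2|\Pi\ell_i|^2\ge\sigma^2$. Its real or its imaginary part is thus Gaussian with variance at least $\sigma^2/2$, and
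\[
\Pb(|b_i^*q|\le\kappa^{-5})\le2\kappa^{-5}/\sigma\le2\kappa^{-4}.
\]
Let $\cE$ be the event that $|b_i^*q|>\kappa^{-5}$ for every $i\in\cU$, each with its own $q$, and that $\|B\|\le\kappa^c$. A union bound and Markov's inequality give $\Pb(\cE)\ge1-1/\kappa$. On $\cE$ we have $|b_i|\asymp1$ for $i\in\cU$, and \eqref{eq:residue} is $\lesssim1$.

\emph{Step 3: proof of (a).} The function $\Theta\otimes\Theta^{-1}$ is unitary on the unit circle. Its poles in $\De$ are simple, and its residues there have norm $\lesssim1$. By Lemma~\ref{lem:poles}(a), $\|\Theta(z)\|\,\|\Theta(z)^{-1}\|\lesssim1$ on $\cD$. Since $|\det\Theta(z)|=e^{-U(z)}$, all singular values of $\Theta(z)$ are $\asymp e^{-U(z)/m}$.

For $j\in\cU$, the identity $\ell_j^*(\lambda_j-F)=-b_j^*K_\star$ gives
\begin{equation}\label{eq:interp}
b_j^*\Psi^u(\lambda_j)=-\ell_j^*,\qquad\text{and hence}\qquad b_j^*D(\lambda_j)=0 .
\end{equation}
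So $\Theta^{-1}D$ is stable. By \eqref{eq:res}, $D^{-1}$ has at most a simple pole at $\lambda_j$, with residue $-H^{1/2}K_\star v_jb_j^*$. Lemma~\ref{lem:potapov} gives $b_j^*\Theta(\lambda_j)=0$, so $D^{-1}\Theta$ is stable too. By \eqref{eq:rde}, both functions have norm $\lesssim1$ on the unit circle, and therefore on $\De$. This proves (a).

\emph{Step 4: proof of (b) and (c).} The claim on $H$ is (a) at $z=\infty$. For $j\in\cU$, integrating $D^{-1}$ over $\cC_j$ and using Lemma~\ref{lem:poles}(b) gives $|H^{1/2}K_\star v_j|\,|b_j|\lesssim M$. For every $j$, \eqref{eq:ric} gives
\begin{equation}\label{eq:modal}
|H^{1/2}K_\star v_j|^2=1+(|\lambda_j|^2-1)\,v_j^*Pv_j,
\end{equation}
which is at most $1$ when $j\notin\cU$. Thus $\|H^{1/2}K_\star\|\lesssim M$, and \eqref{eq:res} yields $\|\Psi(z)\|\lesssim1+M\|D(z)\|$ on $\cD$. In particular $J_\star\lesssim\|\Psi\|_\infty^2\lesssim M^2$. If $\cU$ is empty we are done, because $J_\star\ge1=M^2$.

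Otherwise let $i$ be the critical index. On $\cC_i$ we have $\|D\|\lesssim1/M$, and so $\|\Psi\|\lesssim1$. The maximum principle gives $\|\Psi(\lambda)\|\lesssim1$. Applying it to $\Psi^u(z)v=D(z)H^{1/2}K_\star v/(z-\lambda)$ and using \eqref{eq:interp}, we get
\[
1=|b_i^*\Psi^u(\lambda)v|\lesssim|H^{1/2}K_\star v|/M .
\]
Finally, \eqref{eq:modal} and $P\succeq I$ give $J_\star\ge v^*Pv\gtrsim M^2$. \done

\subsection{Local Minimax Complexities}

As in \cite{ZTSM}, we estimate the gradient at $K_\star=K_\star(S)$, uniformly over systems near $S$. To see whether the noise matters, we also consider the excess cost of a learned gain:
\begin{align*}
\mathfrak M(\e;S)&=\inf_{\widehat{\nabla J}}\ \sup_{\|S'-S\|_F\le\e}\E_{S'}\big\|\nabla_KJ(K_\star;S')-\widehat{\nabla J}\big\|,\\
\mathfrak E(\e;S)&=\inf_{\widehat K}\ \sup_{\|S'-S\|_F\le\e}\E_{S'}\big[J(\widehat K;S')-J_\star(S')\big].
\end{align*}
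The infima range over all experiments obeying \eqref{eq:budget} and all functions of the data.

\paragraph{Constructing Hard Instances}
The alternatives in \cite{ZTSM} leave the closed loop unchanged. Ours instead change how the actuators enter the critical mode, and leave $A$ unchanged. A learner therefore gains nothing by letting the state grow.

For later use we allow a general noise covariance $\Sigma\succeq0$. For $S'=S+\delta=(A',B')$ and $F'=A'+B'K_\star$, the gradient at $K_\star$ is \cite{Fazel,ZTSM}
\begin{equation}\label{eq:grad}
g_\Sigma(\delta)=2\,(K_\star+B'^\top P'F')\,\Gamma',\qquad P'=I+K_\star^\top K_\star+F'^\top P'F',\quad\Gamma'=\Sigma+F'\Gamma'F'^\top .
\end{equation}
We write $\Gamma$ for the value of $\Gamma'$ at $\delta=0$.

\begin{lemma}\label{lem:hard}
Let $\|\Sigma\|=1$. The following hold on $\cE$.
\begin{itemize}
\item[(a)] On the ball $\|\delta\|_F\le\kappa^{-c}/M$, the map $g_\Sigma$ is Lipschitz with constant $\lesssim\eta M^3$.
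\item[(b)] Suppose that $\tr P\Sigma\gtrsim M^2$ and $M\ge\kappa^c$. Then there is a real $\Delta$ with $\|\Delta\|_F\le1$ such that $\|g_\Sigma([0\ \ s\Delta])\|\gtrsim\eta M^3s$ for $0\le s\le\kappa^{-c}/M$.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{lem:hard}}
Write $K=K_\star$. For complex $\delta$ with $\|\delta\|_F\le1/(2\|\Psi\|_\infty)$, Lemma~\ref{lem:maps}(c) shows that $F'$ is stable and
\begin{equation}\label{eq:ball}
\|\Psi_{K,S'}\|_\infty\lesssim M,\qquad\|\Xi_{K,S'}\|_\infty\le2\|H\|^{1/2}\lesssim\eta .
\end{equation}
So \eqref{eq:grad} is holomorphic on this ball. The formula of Lemma~\ref{lem:maps}(a), with covariance $\Sigma$, continues analytically to
\[
\tr X^\top g_\Sigma(\delta)=2\oint\tr\big[\Sigma\,\Psi_{K,S'}(1/z)^\top\,\Xi_{K,S'}(z)\,X\,\Psi^x_{K,S'}(z)\big].
\]
Hence $\|g_\Sigma\|\lesssim\eta M^2$ on the ball. By Cauchy's estimates, on the ball of half the radius the first derivative is $\lesssim\eta M^3$ and the second is $\lesssim\eta M^4$. This proves (a).

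Since $g_\Sigma(0)=0$, for (b) it now suffices to find $\Delta$ such that the derivative $\dot g$ at $0$ in the direction $[0\ \Delta]$ has norm $\gtrsim\eta M^3$. This derivative is complex linear in $\Delta$. We may therefore use a complex $\Delta$ and then pass to its real or imaginary part.

Take $\Delta=v\xi^\top$ with $|\xi|=1$. We have $K+B^\top PF=0$, and the derivative of $P'$ is $\sum_t(F^t)^\top(K^\top\Delta^\top PF+F^\top P\Delta K)F^t$. Differentiating \eqref{eq:grad} thus gives
\begin{equation}\label{eq:deriv}
\tfrac12\dot g=\sum_{t\ge0}B^\top a_t\,\xi^\top KF^t\Gamma+\sum_{t\ge0}V_t^\top\xi\,(\Gamma a_{t+1})^\top,
\end{equation}
where $a_t=(F^t)^\top Pv$, $V_0=I$ and $V_t=KF^{t-1}B$ for $t\ge1$.

The sequences $(F^tB)$ and $(V_t)$ consist of Fourier coefficients of $\Xi$, so their $\ell^2$ norms are $\lesssim\eta$. The sequences $(F^t\Gamma)$ and $(KF^t\Gamma)$ consist of Fourier coefficients of $\Psi\Sigma(\Psi^x)^*$, so their $\ell^2$ norms are $\lesssim M^2$. By \eqref{eq:ric}, $Pv=v+\lambda F^\top Pv$, whence
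\begin{equation}\label{eq:rec}
a_{t+1}=\lambda^{-1}\big(a_t-(F^t)^\top v\big).
\end{equation}
This recursion has $\ell^2$ gain at most $1/(|\lambda|-1)\le\kappa$. Put $Z=(\lambda-F)^{-1}$. By Theorem~\ref{thm:equi}(c), $\|Z\|+\|KZ\|\lesssim1$.

\emph{The second sum.} From $\Gamma=\Sigma+F\Gamma F^\top$ and \eqref{eq:rec} we get $\Gamma Pv=\Sigma Pv+\lambda^{-1}F(\Gamma Pv-\Gamma v)$. Therefore
\begin{equation}\label{eq:GPv}
|\Gamma Pv|=|Z(\lambda\Sigma Pv-F\Gamma v)|\lesssim M^2 .
\end{equation}
Multiplying \eqref{eq:rec} by $\Gamma$ now shows that $(\Gamma a_t)$ has $\ell^2$ norm $\lesssim M^2$. By Cauchy--Schwarz, the second sum in \eqref{eq:deriv} has norm $\lesssim\eta M^2$.

\emph{The first sum.} Multiplying \eqref{eq:rec} by $B^\top$ shows that $B^\top a_t-\lambda^{-t}B^\top Pv$ has $\ell^2$ norm $\lesssim\eta$. Also $B^\top Pv=-\lambda^{-1}HKv$ and $\sum_t\lambda^{-t-1}F^t=Z$. Combining the two sums,
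\begin{equation}\label{eq:mainterm}
\big\|\tfrac12\dot g+HKv\,\xi^\top KZ\Gamma\big\|\lesssim\eta M^2 .
\end{equation}

\emph{The main term.} Theorem~\ref{thm:equi} gives $|HKv|\gtrsim\eta M$. By the last identity in \eqref{eq:res},
\[
M^2\lesssim\tr P\Sigma=\|\Psi\Sigma^{1/2}\|_2^2\lesssim1+\|\Psi^u\Sigma^{1/2}\|_2^2=1+\tr K\Gamma K^\top .
\]
Since $F\Gamma F^\top\preceq\Gamma$, we have $(\lambda-F)\Gamma(\lambda-F)^*\preceq2(|\lambda|^2+1)\Gamma$. Equivalently, $\Gamma\preceq2(|\lambda|^2+1)Z\Gamma Z^*$. As $M\ge\kappa^c$, it follows that
\begin{equation}\label{eq:KZG}
M^2\lesssim\|K\Gamma K^\top\|\lesssim\|KZ\Gamma\|\,\|KZ\|\lesssim\|KZ\Gamma\| .
\end{equation}
Choose $\xi$ with $|\xi^\top KZ\Gamma|=\|KZ\Gamma\|$. The main term in \eqref{eq:mainterm} then has norm $\gtrsim\eta M^3$, which dominates the error because $M\ge\kappa^c$. \done

\begin{theorem}\label{thm:main}
Assume A1 and A2. On the event $\cE$, the following hold for all $\e\le\kappa^{-c}/M$.
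\begin{itemize}
\item[(a)] If $M\ge\kappa^c$ and $\e\ge1/\sqrt{\beta NT}$, then
\[
\mathfrak M(\e;S)\gtrsim\frac{e^{(h+3\Lambda)/m}}{\sqrt{\beta NT}},\qquad\mathfrak E(\e;S)\gtrsim\frac{e^{4\Lambda/m}}{\beta NT}.
\]
These bounds remain valid if $A$ is known.
\item[(b)] If $2\le T\le\kappa$ and $1/\kappa\le\beta\le\kappa$, then both reverse inequalities hold.
\end{itemize}
\end{theorem}

Thus curvature does not offset the noise: under both sets of hypotheses, the best possible \emph{relative} excess cost is $M^2/(\beta NT)$.

\pf{Theorem~\ref{thm:main}}
Let $S'$ be any system in the ball. By \eqref{eq:ball}, $J_\star(S')\le J(K_\star;S')\lesssim M^2$. Also $\|(z-A')^{-1}\|\lesssim1$ on the unit circle. Applying \eqref{eq:ric}--\eqref{eq:rde} to $S'$ therefore gives
\begin{equation}\label{eq:uniform}
\|\Psi_{\star,S'}\|_\infty\lesssim M .
\end{equation}

(a) Let $s=1/\sqrt{\beta NT}$, take $\Delta$ from Lemma~\ref{lem:hard} with $\Sigma=I$, and set $\delta=[0\ \ s\Delta]$ and $S'=S+\delta$. The gradients under $S$ and $S'$ differ by $\gtrsim\eta M^3s$. The two point method (Lemma~\ref{lem:lecam}) gives the bound on $\mathfrak M$.

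For $\mathfrak E$, put $\Psi'=\Psi_{\star,S'}$. By Lemma~\ref{lem:maps}(a), (b) and \eqref{eq:ball}, $\|g_I(\delta)\|\lesssim\eta M\|\Psi_{K_\star,S'}-\Psi'\|_2$. Consequently
\[
R:=\Psi'-\Psi-\Psi\delta\Psi'=(I-\Psi\delta)(\Psi'-\Psi_{K_\star,S'})\quad\text{satisfies}\quad\|R\|_2\gtrsim M^2s,\quad\|R\|_\infty\lesssim M .
\]
Let $K$ be any gain that stabilizes both systems, and put $X=\Psi_{K,S}-\Psi$ and $Y=\Psi_{K,S'}-\Psi'$. Lemma~\ref{lem:maps}(c) gives
\[
R=X-Y+X\delta\Psi'+(\Psi+X)\delta Y .
\]
At points of the circle where $\|X\|\le M$, this implies $\|R\|\lesssim\|X\|+\|Y\|$, because $sM\le1$. At the other points $\|R\|\lesssim M\le\|X\|$. Hence $\|X\|_2^2+\|Y\|_2^2\gtrsim M^4s^2$. The left side is the sum of the excess costs of $K$ on $S$ and $S'$. For any other gain this sum is infinite. Lemma~\ref{lem:lecam} applies again.

(b) In each experiment take $u_1\sim N(0,I/(\kappa m))$ and set all other inputs to zero. Let $\widehat S$ be the average of $x_2[x_1^\top\ \ \kappa m\,u_1^\top]$ over the experiments. Since $x_1=w_0$, this estimator is unbiased, and
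\begin{equation}\label{eq:est}
\E_{S'}\|\widehat S-S'\|_F^2\lesssim1/N .
\end{equation}
Under the hypotheses of (b), $1/N\lesssim1/(\beta NT)$. Project $\widehat S$ onto the ball, which does not increase the error. By Lemma~\ref{lem:hard}(a), the plug-in gradient $\nabla_KJ(K_\star;\widehat S)$ attains the claimed bound.

Next let $\widehat K=K_\star(\widehat S)$ and $\delta=\widehat S-S'$, and again write $\Psi'=\Psi_{\star,S'}$. By \eqref{eq:uniform} and Lemma~\ref{lem:maps}(c), both $\widehat K$ and $K_\star(S')$ stabilize both systems, and $\widehat\Psi=\Psi_{\widehat K,S'}$ has $\|\widehat\Psi\|_\infty\lesssim M$. Define
\[
f(Y)=\|(I-Y\delta)^{-1}Y\|_2^2-\|Y\|_2^2 .
\]
Optimality of $\widehat K$ for $\widehat S$ says that $\|\widehat\Psi\|_2^2+f(\widehat\Psi)\le\|\Psi'\|_2^2+f(\Psi')$. On matrices $Y$ of norm $\lesssim M$, the map $(I-Y\delta)^{-1}Y-Y$ has size $\lesssim\|\delta\|M^2$ and Lipschitz constant $\lesssim\|\delta\|M$. So the integrand of $f$ has Lipschitz constant $\lesssim\|\delta\|M^2$. By Lemma~\ref{lem:maps}(b),
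\[
\|\widehat\Psi-\Psi'\|_2^2\le f(\Psi')-f(\widehat\Psi)\lesssim\|\delta\|M^2\,\|\widehat\Psi-\Psi'\|_2 .
\]
Thus, for all $S'$ and $\widehat S$ in the ball,
\begin{equation}\label{eq:ce}
J(K_\star(\widehat S);S')-J_\star(S')\lesssim M^4\|\widehat S-S'\|^2 .
\end{equation}
Taking expectations finishes the proof. \done

The gain $K_\star(\widehat S)$ is the limit of policy gradient descent with plug-in gradients, for a small step size and any initial gain that stabilizes $\widehat S$ \cite{Fazel}. In this sense a policy gradient method attains both bounds.

Theorem~\ref{thm:main} concerns the worst neighbor of $S$, at energies above $M^2$. Below that level, learning fails on the randomly drawn system itself.

\begin{theorem}\label{thm:threshold}
Assume A1 and A2. Probabilities are over $B$ and the data.
\begin{itemize}
\item[(a)] Suppose that $1+\beta NT\le\kappa^{-c}M^2$. Let a learner know $A$, $B_0$ and $\sigma$, and return a causal linear time-invariant controller $\cK$ of any finite order. Then $J(\cK;S)>e^{\kappa}J_\star$ with probability at least $1-2/\kappa$.
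\item[(b)] Suppose that $T\ge2$, $\beta\ge1/\kappa$, $0<\gamma\le1$ and $N\ge\kappa^cM^2/\gamma$. Then a learner that knows only $\kappa$ finds a gain of cost at most $(1+\gamma)J_\star$ with probability at least $1-2/\kappa$.
\end{itemize}
\end{theorem}

\pf{Theorem~\ref{thm:threshold}}
(a) We show that a good controller must have a large closed-loop response on average over frequency, and that uncertainty about $B$ makes a large response unlikely. Let $\Phi=\cK(z-A-B\cK)^{-1}$ be the closed-loop map from $w$ to $u$. Set $\Phi=0$ if $\cK$ is not stabilizing. Choose a deterministic $t\ge2$ with $\log t\lesssim1$ such that $e^\kappa J_\star\le t$ on $\cE$. This is possible by Theorem~\ref{thm:equi}(b) and Lemma~\ref{lem:poles}(c).

Suppose that $\cE$ holds and $J(\cK;S)\le t$. By Lemma~\ref{lem:maps}(b) and $x=(z-A)^{-1}(Bu+w)$,
\[
M^2\lesssim J_\star=\langle\Psi,\Psi_{\cK,S}\rangle\lesssim M\oint(1+\|\Phi\|).
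\]
Now $\|\Phi\|\le\min(\|\Phi\|,t)+\|\Phi\|^2/t$ and $\oint\|\Phi\|^2\le t$. Hence
\begin{equation}\label{eq:large}
M\lesssim1+\oint\min(\|\Phi\|,t).
\end{equation}

Condition on the data and on the learner's randomness, which fixes $\cK$. The rows of $B$ are then independent Gaussian vectors with precision matrix $\sigma^{-2}I+\sum uu^\top$, where the sum runs over all inputs applied. Given also the other entries, the entry $B_{jl}$ has density at most $\varrho=(\sigma^{-2}+\sum|u|^2)^{1/2}$. By \eqref{eq:budget}, $\E\varrho\lesssim\sqrt{1+\beta NT}$.

Fix $z$ on the unit circle, other than the finitely many modes of $\cK$. When $\cK$ is stabilizing,
\[
\Phi_{lj}(z)=-\frac{\partial}{\partial B_{jl}}\log\det\big(z-A-B\cK(z)\big).
\]
The determinant is affine in $B_{jl}$. So the right side is $0$ or $1/(\zeta-B_{jl})$, where $\zeta\in\mathbb C$ does not depend on $B_{jl}$. The conditional probability that $|\Phi_{lj}(z)|>a$ is therefore at most $2\varrho/a$. Integrate over $a\in[1,t]$, sum over the entries, and average over $z$ and the data. This gives
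\[
\E\oint\min(\|\Phi\|,t)\lesssim\sqrt{1+\beta NT}\,\log t\lesssim\sqrt{1+\beta NT}.
\]
By Markov's inequality, \eqref{eq:large} has probability at most $1/\kappa$.

(b) Use the estimator in \eqref{eq:est} without projection. Given $B\in\cE$, we have $\|\widehat S-S\|_F^2\lesssim1/N$ with probability at least $1-1/\kappa$. Then $\widehat S$ lies in the ball of radius $\kappa^{-c}/M$, and \eqref{eq:ce} bounds the excess cost by $\kappa^cM^4/N\le\gamma J_\star$. \done

\subsection{Consequences of Theorems~\ref{thm:equi}--\ref{thm:threshold}}

\paragraph{Which Systems Are Hard}
By Lemma~\ref{lem:poles}(c), $M$ is polynomial when there are $O(m)$ unstable eigenvalues. In particular, stable systems satisfying A1 and A2 have no curse of dimensionality. The stable example of \cite{ZTSM} escapes this conclusion because its long Jordan block violates A1.

Bode's integral alone does not determine the difficulty. Take $A$ diagonal with $\lambda_j=1+(n+j)/n^3$, so that $\kappa=n^3$ is admissible. Then $h\le2/n$, but every ratio in \eqref{eq:exponents} is at least $2$, and so $\Lambda\ge(n-1)\log2$.

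\paragraph{The Curse of Dimensionality for Random Systems}
For $\rho>1$ define
\[
\theta(\rho)=\log\rho-\tfrac12(1-\rho^{-2})>0 .
\]

\begin{corollary}\label{cor:ginibre}
Fix $\rho>1$. Let $A$ and $B$ have independent $N(0,\rho^2/n)$ and $N(0,1/n)$ entries respectively. The following hold with probability tending to one.
\begin{itemize}
\item[(a)] If $m=o(n/\log n)$, then $J_\star$ and the energy threshold of Theorem~\ref{thm:threshold} are $e^{(2\theta(\rho)+o(1))n/m}$. For $\e,\beta,N,T$ satisfying the hypotheses of both parts of Theorem~\ref{thm:main},
\[
\mathfrak M(\e;S)=\frac{e^{(4\theta(\rho)+o(1))n/m}}{\sqrt{\beta NT}}.
\]
\item[(b)] If $m=\Omega(n/\log n)$, then $J_\star$ and the energy threshold are polynomial in $n$.
\end{itemize}
\end{corollary}

\pf{Corollary~\ref{cor:ginibre}}
By Lemma~\ref{lem:regular} we may take $\kappa=n^{O(1)}$. By Lemma~\ref{lem:circular}, $h/n$ and $\Lambda/n$ tend to $\theta(\rho)$. Condition on $A$ and apply Theorems~\ref{thm:equi}--\ref{thm:threshold}. In case (a) we have $\log\kappa=o(n/m)$, and in case (b) we have $\log M=O(\log n)$. \done

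The coefficient in the lower bound of \cite[Theorem 1]{ZTSM} is $PF\Gamma$, which is half the derivative of $J(K_\star;S)$ in $A$. By \eqref{eq:ball} and Cauchy's estimate, its norm is $\lesssim M^3$. In case (a) it therefore falls short of the true coefficient by at least $e^{(\theta(\rho)+o(1))n/m}$.

\paragraph{Exact and Natural Policy Gradients}
Equipartition also affects the iteration when there is no noise. Natural policy gradient \cite{Fazel} multiplies the gradient on the right by the inverse of the stationary state covariance.

\begin{corollary}\label{cor:cond}
Assume A1, A2 and $M\ge\kappa^c$. On $\cE$, the Hessian of $J(\cdot\,;S)$ at $K_\star$ has condition number $\asymp M^2$. For every constant step size, the linearization of gradient descent at $K_\star$ has spectral radius at least $1-\kappa^c/M^2$. That of natural policy gradient with step size $1/(2\|H\|)$ has spectral radius at most $1-\kappa^{-c}$.
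\end{corollary}

\pf{Corollary~\ref{cor:cond}}
Take $\Sigma=I$. At $K_\star$ the Jacobian of the gradient is $X\mapsto2HX\Gamma$, and that of the natural gradient is $X\mapsto2HX$. The condition number of $H$ is $\lesssim1$ by Theorem~\ref{thm:equi}(b). We have $\Gamma\succeq I$ and $\|\Gamma\|\le J_\star\lesssim M^2$. Inequality \eqref{eq:KZG} gives $\|\Gamma\|\gtrsim M^2$. Inequality \eqref{eq:GPv} and $|Pv|\gtrsim M^2$ show that the least eigenvalue of $\Gamma$ is $\lesssim1$. \done

\section{Extension to Partially Observed Systems}

Now let $S=(A,B,C)$, and suppose that the learner and the controller see only
\[
y_t=Cx_t+\omega_t\in\mathbb R^p,\qquad p\le n,
\]
where the $\omega_t$ are independent standard Gaussian vectors. Controllers are strictly causal, linear, time-invariant and of finite order. The cost and the budget are unchanged. We add one assumption.
\begin{itemize}
\item[\textbf{A3.}] $C^\top$ satisfies A2 and is independent of $B$.
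\end{itemize}
Put $M_o=e^{\Lambda/p}$ and $\eta_o=e^{h/p}$.

\paragraph{Fully Observed Reformulation}
Let $Y$ be the Riccati solution of the dual pair $(A^\top,C^\top)$, and define
\[
\Omega=I+CYC^\top,\qquad L=AYC^\top\Omega^{-1},\qquad\Sigma_\nu=L\Omega L^\top .
\]
The stationary Kalman predictor obeys \eqref{eq:lds} with noise covariance $\Sigma_\nu$, and $J_\star=\tr Y+\tr P\Sigma_\nu$. The \emph{restricted gradient} of \cite{ZTSM} is the gradient in the gain that multiplies the state estimate of the true system. We use its one-step predictor version. Since $\Sigma_\nu$ does not depend on $B$, this gradient is $g_{\Sigma_\nu}([0\ \ B'-B])$ at the system $(A,B',C)$. Let $\mathfrak M_o(\e;S)$ be the minimax error of estimating it from input--output data over $\|B'-B\|_F\le\e$, with $A$ and $C$ known.

\begin{theorem}\label{thm:po}
Assume A1--A3, and put $\mathcal M=MM_o=e^{\Lambda(1/m+1/p)}$. Parts (a) and (b) hold with probability at least $1-1/\kappa$ over $B$ and $C$. Each of (c) and (d) holds with probability at least $1-2/\kappa$ over $B$, $C$ and the data.
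\begin{itemize}
\item[(a)] $J_\star\asymp\mathcal M^2$.
\item[(b)] If $M\ge\kappa^c$ and $1/\sqrt{\beta NT}\le\e\le\kappa^{-c}/M$, then
\[
\mathfrak M_o(\e;S)\gtrsim\frac{e^{(h+3\Lambda)/m+2\Lambda/p}}{\sqrt{\beta NT}} .
\]
\item[(c)] If $1+\beta NT\le\kappa^{-c}\mathcal M^2$, then any given learner, even one that knows $A$, $C$, $B_0$ and $\sigma$, returns a controller of cost greater than $e^\kappa J_\star$.
\item[(d)] If $\beta\ge1/\kappa$, $T\ge\kappa^c$ and $N\ge\kappa^c\mathcal M^2$, then a learner that knows only $\kappa$ returns a controller of cost $\lesssim J_\star$.
\end{itemize}
\end{theorem}

The burdens on the actuators and on the sensors thus multiply. For Gaussian systems as in Corollary~\ref{cor:ginibre}, polynomial energy suffices exactly when $\min(m,p)=\Omega(n/\log n)$.

\pf{Theorem~\ref{thm:po}}
Replacing $\kappa$ by $\kappa^5$ only changes constants, so we may assume that the event of Theorem~\ref{thm:equi} fails with probability at most $\kappa^{-5}$. The matrix $A^\top$ is $\kappa$-regular and has the same eigenvalues as $A$. The dual pair has optimal gain $-L^\top$, and $\Omega$ plays the role of $H$. Theorem~\ref{thm:equi} therefore shows that the eigenvalues of $\Omega$ are $\asymp\eta_o^2$, and that
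\begin{equation}\label{eq:dual}
\tr Y\asymp M_o^2,\quad\|\Sigma_\nu\|\lesssim M_o^2,\quad\|(z-A+LC)^{-1}[I\ \ {-L}]\|_\infty\lesssim M_o,\quad|\Sigma_\nu^{1/2}\ell|\gtrsim M_o .
\end{equation}
The last bound requires $\cU\neq\emptyset$.

(a) The upper bound follows, and so does the lower bound if $\cU$ is empty. Otherwise we must exclude cancellation in $\tr P\Sigma_\nu$. Fix $C$ satisfying \eqref{eq:dual}, and write $P(B)$ for the Riccati solution. Let $\zeta$ be uniform on the complex disc of radius $\tau=\kappa^{-c}$ and independent of $B$. Put
\[
V=I+2\re(\zeta v\ell^*).
\]
This real matrix is invertible, commutes with $A$, and has norm at most $2$. The substitution $x\mapsto Vx$ turns $(A,V^{-1}B)$ into $(A,B)$. Hence $P(V^{-1}B)\succeq\frac14V^\top P(B)V$, and
\[
4\tr P(V^{-1}B)\Sigma_\nu\ge\big\|P(B)^{1/2}\Sigma_\nu^{1/2}+2\re(\zeta W)\big\|_F^2,\qquad W=P(B)^{1/2}v\ell^*\Sigma_\nu^{1/2}.
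\]
On $\cE$, some entry of $W$ has modulus $a\gtrsim MM_o$. The corresponding entry on the right has modulus at least $\tau\kappa^{-5}a$, unless $\zeta$ lies in a strip of width $\tau\kappa^{-5}$. That strip has probability at most $\kappa^{-5}$. So $\tr P(V^{-1}B)\Sigma_\nu\gtrsim\mathcal M^2$ with probability at least $1-2\kappa^{-5}$.

For each $\zeta$, the Gaussian laws of $V^{-1}B$ and $B$ have Kullback--Leibler divergence $\lesssim\tau^2$. By Pinsker's inequality we can choose $\tau$ so that their total variation distance is at most $\kappa^{-5}$. Therefore
\begin{equation}\label{eq:align}
\tr P(B)\Sigma_\nu\gtrsim M^2M_o^2
\end{equation}
with probability at least $1-3\kappa^{-5}$.

(b) By \eqref{eq:dual} and \eqref{eq:align}, $\|\Sigma_\nu\|\asymp M_o^2$ and Lemma~\ref{lem:hard}(b) applies to $\Sigma_\nu/\|\Sigma_\nu\|$. Since $g_\Sigma$ is linear in $\Sigma$, the claim follows from Lemma~\ref{lem:lecam}.

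(c) Let $\mathcal T_\cK$ be the closed-loop map from $(w,\omega)$ to $(x,u)$, so that $J=\|\mathcal T_\cK\|_2^2$. These maps form an affine set by the Youla parametrization \cite{Vidyasagar}. The optimal map $\mathcal T_\star$ therefore satisfies $\langle\mathcal T_\star,\mathcal T_\cK\rangle=J_\star$.

We claim that $\|\mathcal T_\star\|_\infty\lesssim\mathcal M$. The map to the prediction error $x-\hat x$ is bounded in \eqref{eq:dual}. The normalized innovation is white with identity covariance, so the map to it has norm one. The pair $(\hat x,u)$ is obtained from this innovation through $\Psi L\Omega^{1/2}$, whose norm is $\lesssim MM_o$. This proves the claim.

Each row of $C$ is at distance at least $\kappa^{-8}$ from the span of the others, except on an event of total probability at most $\kappa^{-5}$. Outside this event, $C$ has a right inverse $C^+$ of norm $\lesssim1$. If $\Phi$ is the map from $w$ to $u$, then the map from $\omega$ to $u$ is $\Phi(z-A)C^+$. Hence $\|\mathcal T_\cK\|\lesssim1+\|\Phi\|$ on the unit circle.

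Together these facts give \eqref{eq:large} with $\mathcal M$ in place of $M$. The rest of the proof of Theorem~\ref{thm:threshold}(a) applies with $\cK C$ in place of $\cK$, once we also condition on $C$, the states and the sensor noise. The exceptional events for $B$ and $C$ have total probability at most $6\kappa^{-5}\le1/\kappa$.

(d) The learner fits a long autoregression and designs a robust controller for it. The proof is in the appendix. \done

\section{Discussion}

For regular dynamics and perturbed actuators, the unstable eigenvalues and the number of actuators determine the optimal cost and the learning threshold up to polynomial factors. In the regime of Theorem~\ref{thm:main} they also determine the noise of policy gradients. The curse of dimensionality found in \cite{ZTSM} is typical of unstable Gaussian systems with $o(n/\log n)$ actuators, and no other learning method avoids it.

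Several limitations remain. The resource in our lower bounds is input energy, so they force exponentially many samples only when the power $\beta$ is subexponential. We have not optimized the powers of $\kappa$, and the results do not locate the complexity within the polynomial regime. The upper bounds use fitted models, and estimators such as REINFORCE may do worse. Corollary~\ref{cor:cond} is local. For output feedback we have no matching upper bound on the gradient noise, and the learned controller is only guaranteed to be within a polynomial factor of optimal.

\appendix
\section{Auxiliary Lemmas}

\paragraph{Proofs for the Preliminary Results}\mbox{}

\pf{Lemma~\ref{lem:poles}}
(a) Subtract the principal parts $(\Res_{\lambda_j}f)/(z-\lambda_j)$, $j\in\cU$. Their sum is $\lesssim\max_j\|\Res_{\lambda_j}f\|$ on $\cD$, which contains the unit circle. The remainder is stable, so the maximum principle applies to it.

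(b) For $j\in\cU\setminus\{i\}$, both $\lambda_j$ and $1/\bar\lambda_j$ are at distance at least $1/\kappa$ from $\lambda_i$. Moving from $\lambda_i$ to $\cC_i$ thus changes $\log|\varphi_j|$ by $O(\kappa^{-2})$. There are at most $\kappa$ such indices, and $|\varphi_i|\asymp1$ on $\cC_i$.

(c) Each ratio in \eqref{eq:exponents} is at most $\kappa(\kappa^2+1)$, which gives the upper bound. For the lower bound, apply (a) at $z=\infty$ to $1/\prod_j\varphi_j$. Its residue at $\lambda_i$ has modulus $(|\lambda_i|^2-1)e^{U_i}$. \done

\pf{Lemma~\ref{lem:maps}}
Part (a) is Parseval's identity, together with the fact that $\Xi_{K,S}X\Psi^x_{K,S}$ is the derivative of $\Psi_{K,S}$ in the direction $X$.

For (b), the square-summable noiseless trajectories $(x_t,u_t)$ from a given initial state form an affine space. The optimal trajectory is its element of least norm. It is therefore orthogonal to differences of such trajectories and to their limits. Apply this to each column.

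For (c), we have $\det(z-A'-B'K)=\det(z-A-BK)\det(I-\delta\Psi_{K,S}(z))$, which gives stability. The identity holds because $S'$ is the system $S$ driven by $w+\delta[x;u]$. \done

\pf{Lemma~\ref{lem:potapov}}
We use induction on the list. If $\Theta_{(\mathcal I,j)}^{-1}f$ is stable, then so is $g=\Theta_{\mathcal I}^{-1}f$, since $R_j$ is stable. When $g$ is stable, $R_j^{-1}g$ is stable exactly if $q_j^*g(\lambda_j)=0$. This is the condition $b_j^*f(\lambda_j)=0$, and the first claim follows.

Let $\Theta$ and $\widetilde\Theta$ come from two orders. By the first claim, $\Theta^{-1}\widetilde\Theta$ and its inverse are stable. Both are unitary on the unit circle, so both are contractions on $\De$. Hence they are unitary on $\De$. \done

\paragraph{Information-Theoretic Lower Bounds}

\begin{lemma}\label{lem:lecam}
Let $S$ and $S'$ differ only in their input matrices, with $\|B'-B\|\le1/\sqrt{\beta NT}$. Suppose that a nonnegative loss satisfies $\mathcal L(d,S)+\mathcal L(d,S')\ge a$ for every decision $d$. Then every learner, with state or output observations, has expected loss at least $a/4$ under one of the two systems.
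\end{lemma}

\pf{Lemma~\ref{lem:lecam}}
Reveal the states if they are hidden. By the chain rule, the divergence between the two laws of the data is $\frac12\E_S\sum|(B'-B)u|^2\le\frac12$. By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. Integrating the hypothesis against this minimum shows that the two expected losses sum to at least $a/2$. \done

\paragraph{Random State Matrices}
Let $G_n$ be $n\times n$ with independent real $N(0,1/n)$ entries. We use two published results.
\begin{itemize}
\item By \cite[Theorems 1.6 and 1.7]{Banks}, if $\|A_0\|\le1$ and $0<\gamma<1$, then with probability $1-O(1/n)$ the inverse eigenvalue gap of $A_0+\gamma G_n$ and the norms of its spectral projectors are at most $(n/\gamma)^c$.
\item By \cite[Theorem 6]{GJ}, with probability tending to one, the empirical spectral measure of $G_n$ and the uniform law on the unit disc differ by at most $n^{-1/4}$ on all discs simultaneously.
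\end{itemize}

\begin{lemma}\label{lem:regular}
Fix $a>0$. If $\|A_0\|\le n^a$ and $n^{-a}\le\gamma\le n^a$, then $A=A_0+\gamma G_n$ is $n^{a'}$-regular with probability $1-O(1/n)$, where $a'$ depends only on $a$.
\end{lemma}

\pf{Lemma~\ref{lem:regular}}
The norm bound follows from Markov's inequality. The gap and projector bounds follow from \cite{Banks} after rescaling. For the distance to the unit circle, choose an inverse polynomial $\tau$ so small that the laws of $A$ and $(1+s)A$ are within $1/n$ in total variation for all $s\in[0,\tau]$. Take $s$ uniform on this interval. Given $A$, each eigenvalue of $(1+s)A$ lies within $\tau/n^2$ of the circle with probability $O(n^{-2})$. A union bound finishes the proof. \done

\begin{lemma}\label{lem:circular}
For $A=\rho G_n$ with fixed $\rho>1$, both $h/n$ and $\Lambda/n$ tend to $\theta(\rho)$ in probability.
\end{lemma}

\pf{Lemma~\ref{lem:circular}}
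Let $\mu$ be uniform on the disc of radius $\rho$. With probability tending to one, $\|A\|\le3\rho$ and $A$ is $\kappa$-regular with $\kappa=n^{O(1)}$. The circular law gives $h/n\to\int\log^+|\zeta|\,d\mu(\zeta)=\theta(\rho)$. By Lemma~\ref{lem:poles}(c), it remains to bound $\Lambda$ from above.

For $|z|>1$ and $r\ge0$ put
\[
k_r(z,\zeta)=\log^+\frac{|z\bar\zeta-1|}{\max(|z-\zeta|,r)} .
\]
The function $k_0(z,\zeta)$ vanishes for $|\zeta|\le1$, and $U_i=\sum_{j\ne i}k_0(\lambda_i,\lambda_j)$. For $|\zeta|>1$, its average over the argument of $\zeta$ is $\log\min(|z|,|\zeta|)$. So $\int k_r(z,\cdot)\,d\mu\le\theta(\rho)$.

For fixed $r>0$, the function $k_r$ is uniformly continuous on bounded sets. The circular law therefore gives $\frac1n\sum_jk_r(z,\lambda_j)\le\theta(\rho)+o(1)$, uniformly in $1<|z|\le3\rho$. Moreover $k_0\le k_r+\log^+(r/|z-\zeta|)$. By the eigenvalue gap and \cite{GJ}, for every $i$,
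\[
\frac1n\sum_{j\ne i}\log^+\frac r{|\lambda_i-\lambda_j|}\le\int_{1/\kappa}^r\Big(\frac{t^2}{\rho^2}+n^{-1/4}\Big)\frac{dt}t\le r^2+o(1).
\]
Letting $r\to0$ finishes the proof. \done

\paragraph{Learning from Outputs}
We first show that the Riccati recursion converges in polynomial time, even though $P$ may be exponentially large.

\begin{lemma}\label{lem:decay}
Let $P_T$ be the $T$th iterate of the Riccati recursion started at $0$, with $T\ge1$. On $\cE$ we have $P_T\preceq P$, and both $\|F^T\|$ and $\|P-P_T\|$ are at most $\exp(\kappa^c-T/\kappa^c)$.
\end{lemma}

\pf{Lemma~\ref{lem:decay}}
The right side of \eqref{eq:rde} is $\succeq I$ on the unit circle, and its derivative is $\lesssim1$ within $1/(4\kappa)$ of the circle. It is therefore invertible within $\kappa^{-c}$ of the circle. Since $\det D^{-1}=\det H^{1/2}\det(z-F)/\det(z-A)$, the spectral radius of $F$ is at most $1-\kappa^{-c}$. Also $\|F\|\lesssim M$ and $\log M\lesssim1$. Cramer's rule now bounds $(z-F)^{-1}$ by $\exp(\kappa^{c'})$ on $|z|=1-\kappa^{-c}/2$, for a universal $c'$. Cauchy's formula gives the bound on $F^T$.

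Fix a unit vector $x$. Let $\zeta_t=(x_t,u_t)$ minimize $\sum_{t<T}|\zeta_t|^2$ from $x_0=x$, and let $\zeta_t^\star$ be the infinite-horizon optimal trajectory. The minimum is $x^\top P_Tx\le x^\top Px$, so $|x_T|\lesssim M$. By \eqref{eq:ric} and $B^\top PF=-K_\star$,
\[
\zeta_t^\top\zeta_t^\star=x_t^\top Px_t^\star-x_{t+1}^\top Px_{t+1}^\star .
\]
Summing $|\zeta_t|^2\ge2\zeta_t^\top\zeta_t^\star-|\zeta_t^\star|^2$ over $t<T$ gives $x^\top P_Tx\ge x^\top Px-2x_T^\top PF^Tx$. Hence $\|P-P_T\|\lesssim M^3\|F^T\|$. \done

\pf{Theorem~\ref{thm:po}(d)}
We work on the events of part (a). The design step is robust stabilization of coprime factors, as in \cite{GM}. Put $F_o=A-LC$ and
\[
\cG(z)=[I\ \ 0]-C(z-F_o)^{-1}[L\ \ B].
\]
This is a left coprime representation of the plant, and $\cG[y;u]$ is the innovation, which has covariance $\Omega$.

Call a stable real rational $R=[R_y;R_u]$ \emph{admissible} for $\cG$ if $\cG R=I$ and $R(\infty)=[I;0]$. For such $R$, the controller $R_uR_y^{-1}$ is strictly causal and stabilizing, and $R$ maps the innovation to $(y,u)$ \cite{Vidyasagar}. The optimal controller corresponds to $R_\star=[I+C\Psi^xL;\ \Psi^uL]$. By \eqref{eq:dual}, $\|L\|\lesssim M_o/\eta_o$. Since $\eta_o\lesssim M_o$, we get $\|R_\star\|_\infty\lesssim\mathcal M/\eta_o$.

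\emph{Estimation.} Use only the first $\lceil\kappa^{c_1}\rceil$ steps of each experiment, and call this number $T$. The universal constant $c_1$ is chosen below. Apply independent $N(0,I/(\kappa m))$ inputs, and let $\phi=(y_t,u_t)_{t<T}$. The stacked outputs have the form $\mathcal O(w+(I\otimes B)u)+\omega$ for a matrix $\mathcal O$. So $a^\top y+b^\top u$ has variance
\[
|a|^2+|\mathcal O^\top a|^2+\frac1{\kappa m}\big|(I\otimes B)^\top\mathcal O^\top a+b\big|^2\gtrsim|a|^2+|b|^2 .
\]
Thus $\Cov\phi\succeq\kappa^{-c}I$, with $c$ independent of $T$.

By joint Gaussianity, $y_T$ is $W\phi$ plus an independent error. The error has covariance $\Omega_T=I+CY_TC^\top$, where $Y_T$ is the $T$th dual Riccati iterate. Let $W_\infty$ have the blocks $CF_o^{k-1}[L\ \ B]$, $1\le k\le T$. It is the stationary predictor started from zero, and its error covariance is at most $\Omega$. Hence
\[
(W-W_\infty)(\Cov\phi)(W-W_\infty)^\top\preceq\Omega-\Omega_T .
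\]
The least squares estimate $\widehat W$ from the $N$ experiments satisfies
\[
\E\|\widehat W-W\|_F^2=\frac{\tr\Omega_T\,\tr(\Cov\phi)^{-1}}{N-T(m+p)-1}.
\]
Let $\widehat\cG=[I\ \ 0]-\sum_{k=1}^T\widehat W_kz^{-k}$, where $\widehat W_k$ is the block of lag $k$.

Apply Lemma~\ref{lem:decay} to the dual pair. The bias $W-W_\infty$ and the omitted tail of $\cG$ contribute at most $T\exp(\kappa^c-T/\kappa^c)$ to $\|\widehat\cG-\cG\|_\infty$. Since $\log\|R_\star\|_\infty\lesssim1$, this is at most $1/(16\|R_\star\|_\infty)$ for large $c_1$. With $c_1$ fixed, the statistical error contributes $\lesssim\eta_o/\sqrt N$ with probability at least $1-1/\kappa$. For $N\ge\kappa^c\mathcal M^2$ we conclude that
\begin{equation}\label{eq:coprime}
\|\widehat\cG-\cG\|_\infty\|R_\star\|_\infty\le1/8 .
\end{equation}

\emph{Design.} The learner picks $\widehat R$ admissible for $\widehat\cG$, with $\|\widehat R\|_\infty$ at most twice the infimum, and returns a minimal realization of $\widehat R_u\widehat R_y^{-1}$. By \eqref{eq:coprime}, $R_\star(\widehat\cG R_\star)^{-1}$ is admissible for $\widehat\cG$ and has norm at most $2\|R_\star\|_\infty$. So $\|\widehat R\|_\infty\le4\|R_\star\|_\infty$.

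By \eqref{eq:coprime} again, $\widehat R(\cG\widehat R)^{-1}$ is admissible for $\cG$ and has norm at most $8\|R_\star\|_\infty$. It defines the same controller as $\widehat R$. This controller therefore stabilizes the true plant, and its stationary input power is $\lesssim\|R_\star\|_\infty^2\tr\Omega\lesssim\mathcal M^2$. Since $x=(z-A)^{-1}(Bu+w)$ on the unit circle, its cost is $\lesssim\mathcal M^2\asymp J_\star$. \done

\end{document}
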